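\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Cs}{C_{\mathrm{slots}}}
\newcommand{\Rnom}{\mathbf{R}_{\mathrm{total}}}
\newcommand{\Ract}{\tilde{\mathbf{R}}_{\mathrm{total}}}

\title{AdaLinUCB Revisited: A Short Regret Analysis for\\ Opportunistic Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the problem-dependent
regret bound of Guo, Wang and Liu for AdaLinUCB, a linear bandit algorithm that
is optimistic when mistakes are cheap and greedy when they are expensive. The
original proof is built on an $O((\log T)^2)$ regret analysis of the optimistic
slots. We replace that analysis by one observation: while the optimal context
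has a large confidence width, so does every context selected optimistically.
The resulting bound is stronger, since the $(\log T)^2$ term and a factor of the
dimension disappear. We also show that the original constants need a correction
in dimension one and for small noise or parameter bounds, and our theorem covers
these cases with the corrected constants.
\end{abstract}

\section{Introduction}

In many sequential decision problems, the price of a wrong action changes over
time and is known before the action is taken. A poor network configuration, for
instance, does little harm when traffic is light. A learner should then
concentrate its experiments in the cheap periods.

\paragraph{Opportunistic Contextual Bandits.}
Guo, Wang and Liu \cite{GWL} model this by multiplying the reward of a linear
contextual bandit by an observed variation factor. When the factor takes two
values, their AdaLinUCB algorithm follows LinUCB in the low slots and is greedy
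in the high slots. Their main result \cite[Theorem~1]{GWL} bounds its regret.
The difficulty is that greedy play can ignore an underestimated optimal context
forever, so the low slots must be shown to supply enough information about it.

The proof in \cite{GWL} obtains this information from a regret bound. It first
adapts, by reference, the proof of \cite[Theorem~5]{APS} to bound the regret in
the low slots. It turns this into an upper bound on the number of suboptimal
selections, then into a lower bound on the number of optimal selections, and
finally into an upper bound on the confidence width of the optimal context.

\paragraph{Contributions.}
We bound that width directly, using the selection rule and the determinant of
the design matrix. No preliminary regret bound is needed, and selections of the
optimal context are never counted. The only probabilistic result that we quote
is the maximal inequality for nonnegative supermartingales. Our bound implies
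the one in \cite{GWL}, with its explicit constants, whenever the dimension is at
least two and the upper bounds on the noise level and the parameter norm are at
least one. If any of these three conditions is dropped, the original statement
has counterexamples, and we prove it with the affected constant rounded up. The
same proof also applies to continuous variation factors with arbitrary
thresholds.

\section{Related Work}

LinUCB is due to \cite{Li}, and opportunistic learning was introduced for
$K$-armed bandits in \cite{WGL}. The closest work is \cite{GWL}, which contains
the only earlier proof of the AdaLinUCB bound that we know. We keep two ideas
from its treatment of the high slots: comparing the uncertainty of the optimal
context with half the gap, and counting the selections of each suboptimal
context. The second goes back to the analysis of UCB in \cite{ACF}.

Our other tools are also standard, and we include their proofs. The confidence
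ellipsoid and its derivation by Gaussian mixing are from \cite{APS}, following
the method of mixtures of \cite{RS}. The determinant of the design matrix serves
as a potential in \cite{DHK,APS}. Its use to count selections of large width is
known as the elliptical potential count; see \cite[Exercise~19.3]{LS} and
\cite[Lemma~4]{KYJ}. Linear bandit policies that need not be optimistic are
analyzed, for other algorithms, in \cite{HB,LB,OL}. The step that we add is the
transfer of width from the optimal context to the selected ones in
Lemma~\ref{lem:unsettled}.

\section{System Model}

For a positive-definite matrix $A$, write $\|x\|_A=\sqrt{x^\top Ax}$. Logarithms
are natural.

In slot $t=1,\dots,T$, the learner sees a set $\mathcal{D}_t\subset\mathbb{R}^d$
of contexts and a variation factor $L_t\ge0$. It selects $x_t\in\mathcal{D}_t$
and observes the \textbf{nominal reward}
$r_t=\langle x_t,\theta_\star\rangle+\eta_t$, where $\theta_\star$ is unknown and
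$\eta_t$ is noise. Its \textbf{actual reward} is $L_tr_t$. The one-slot regret is
$R_t=\max_{x\in\mathcal{D}_t}\langle x-x_t,\theta_\star\rangle$, and the
accumulated nominal and actual regrets are
\[
\Rnom(T)=\sum_{t=1}^T R_t,\qquad \Ract(T)=\sum_{t=1}^T L_tR_t .
\]
As in the proof in \cite{GWL}, these are random variables, to be bounded with
high probability.

\section{Adaptive LinUCB}

The algorithm has a parameter $\alpha>0$ and thresholds $l^{(-)}\le l^{(+)}$. It
maintains a design matrix, a ridge estimate, and the \emph{width} of each
context:
\[
A_t=I_d+\sum_{s\le t}x_sx_s^\top,\qquad
\theta_t=A_t^{-1}\sum_{s\le t}r_sx_s,\qquad
w_t(x)=\|x\|_{A_{t-1}^{-1}} .
\]
Breaking ties arbitrarily, it selects
\begin{equation}\label{eq:rule}
x_t\in\arg\max_{x\in\mathcal{D}_t}
\big\{\langle x,\theta_{t-1}\rangle+\gamma_t w_t(x)\big\},
\qquad \gamma_t=\alpha\sqrt{1-\tilde L_t}.
\end{equation}
Here $\tilde L_t$ equals $0$ for $L_t\le l^{(-)}$, equals $1$ for $L_t>l^{(+)}$,
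and is interpolated linearly in between. We call slot $t$ \emph{low} if
$L_t\le l^{(-)}$. The analysis uses only that $0\le\gamma_t\le\alpha$, with
$\gamma_t=\alpha$ in low slots.

\section{Performance Analysis}

We work under the following assumptions of \cite{GWL}, whose constants
$C_{\mathrm{noise}}$, $C_{\mathrm{theta}}$, $C_{\mathrm{context}}$ we shorten to
$\sigma,S,c>0$:
i.~$\mathbb{E}[e^{\zeta\eta_t}\mid x_1,\eta_1,\dots,x_{t-1},\eta_{t-1},x_t]
\le e^{\zeta^2\sigma^2/2}$ for all real $\zeta$;
ii.~$\|\theta_\star\|_2\le S$;
iii.~every context has $\|x\|_2\le c$;
iv.~$c\le1$.
Their fifth assumption, on the independence of rewards and variation factors,
will not be needed.

\subsection{Problem-Dependent Bounds}

In the problem-dependent setting of \cite{GWL}, contexts take $N$ possible
values, and one of them, $x_\star$, is the unique optimal context in every slot.
Every other context $x$ has a gap
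$\Delta_x=\langle x_\star-x,\theta_\star\rangle$ in $[\Delta,\Delta_{\max}]$,
where $\Delta=\Delta_{\min}>0$. In particular, $\Delta\le2Sc$.

Fix $\delta\in(0,1)$ and put $\ell=\log(2/\delta)$. Given a scale $\kappa>0$, let
\[
B(t)=\log(ct)+2\ell
+2(d-1)\log\Big(d\log\frac{d+tc^2}{d}+2\ell\Big)
+(d-1)\log\frac{64\kappa^2c}{\Delta^2},
\]
and let $\Cs$ be any positive integer such that\footnote{The definition in
\cite{GWL} prints $\log(\delta/2)$ under the square root. This is a sign
misprint, and the proof there uses $\log(2/\delta)$.}
\begin{equation}\label{eq:C}
\rho t-\sqrt{t\ell/2}-\frac{16\kappa^2}{\Delta^2}B(t)^2\ge\frac{4d}{\Delta^2}
\qquad\text{for all integers }t\ge\Cs,
\end{equation}
where $\rho>0$ is the probability of a low slot. Finally, define
\[
h_t=d\log(1+tc^2)+2\ell,\qquad \beta_t=S+\sigma\sqrt{h_t}.
\]

\subsection{AdaLinUCB under Binary-Valued Variation}

Let the $L_t$ be i.i.d.\ with values $0\le\epsilon_0<1-\epsilon_1\le1$ and
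$\mathbb{P}\{L_t=\epsilon_0\}=\rho$, and use these two values as the thresholds.
The bound stated in \cite[Theorem~1]{GWL} is that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:GWL}
\Ract(T)\le\epsilon_0\frac{16\kappa^2}{\Delta}B(T)^2
+(1-\epsilon_1)\,\alpha^2\Big(\Delta_{\max}\Cs+4d\,\frac{N-1}{\Delta}\Big),
\end{equation}
where the scale and the parameter of the algorithm (fixed in the proof there) are
\begin{equation}\label{eq:orig}
\kappa=\sigma S,\qquad \alpha=S+\sigma\sqrt{d\log(1+Tc^2)+d\ell}.
\end{equation}
We prove the following.

\begin{theorem}\label{th:binary}
Let $\kappa\ge\max\{1,\sigma,S\}$ and $\alpha\ge\beta_T$. Under binary-valued
variation, with probability at least $1-\delta$, AdaLinUCB satisfies
\[
\Ract(T)\le(1-\epsilon_1)\,\alpha^2
\Big(\Delta_{\max}\Cs+4\,\frac{N-1}{\Delta}\Big),
\]
and hence \eqref{eq:GWL}. In particular, this holds for the values
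\eqref{eq:orig} whenever $\sigma,S\ge1$ and $d\ge2$.
\end{theorem}

\textit{Proof Sketch:} We divide the slots according to whether $w_t(x_\star)$
exceeds $\Delta/(2\beta_t)$. If it does, then every low slot up to $t$ selected
a context of at least that width. Each such selection inflates the determinant
of the design matrix, which grows only polynomially, so $t$ is small. If it does
not, then a suboptimal context $x$ can be selected only while its own width is
at least $\Delta_x/(2\alpha)$, which happens at most $4\alpha^2/\Delta_x^2$
times. The complete proof is in Appendices~\ref{se:prep} and~\ref{se:proof}.

\begin{remark}
The conditions $\sigma\ge1$, $S\ge1$ and $d\ge2$ are not stated in \cite{GWL}.
None of them can simply be dropped if \eqref{eq:GWL}--\eqref{eq:orig} is to hold
for every $\Cs$ allowed by \eqref{eq:C}; see Appendix~\ref{se:examples}.
Theorem~\ref{th:binary} supplies the corrections. If $\sigma$ or $S$ is below
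$1$, choose $\Cs$ to satisfy \eqref{eq:C} for $\kappa=\max\{1,\sigma,S\}$ as well
as for $\kappa=\sigma S$. This constant is still independent of $T$, and with it
the original inequality holds verbatim for all $\sigma,S>0$ and $d\ge2$. If
$d=1$, also replace $d\ell$ by $2\ell$ in \eqref{eq:orig}.
\end{remark}

\subsection{AdaLinUCB under Continuous Variation}

For continuous variation, the analysis in \cite{GWL} requires $l^{(-)}=l^{(+)}$.
Our argument bounds the nominal regret without this restriction. Let $\tau$ be
the number of integers $t\ge1$ with
\begin{equation}\label{eq:small}
\rho\Delta^2t\le16\beta_t^2h_t .
\end{equation}
The right side is $O((\log t)^2)$, so $\tau$ is finite. It does not depend on
$T$, $\alpha$ or $N$.

\begin{theorem}\label{th:general}
Let the $L_t$ be i.i.d.\ with $\mathbb{P}\{L_t\le l^{(-)}\}=\rho>0$, and let
$\alpha\ge\beta_T$. With probability at least $1-\delta$, AdaLinUCB satisfies
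\[
\Rnom(T)\le\Delta_{\max}\tau+4\alpha^2\frac{N-1}{\Delta}.
\]
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:event}, \ref{lem:unsettled} and~\ref{lem:settled} below,
none of which requires $L_t$ to be binary.
\end{proof}

\section{Conclusions}

The regret of AdaLinUCB can be bounded without first analyzing the regret of
LinUCB. One inequality, which compares the selected context with the optimal
one, shows both that the optimal context is soon well estimated and that few
mistakes are made once it is. For a fixed problem and confidence level, and
$\alpha=\beta_T$, the resulting bound is $O(\log T)$.

\begin{thebibliography}{99}

\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.
See also arXiv:1102.2670.

\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
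\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{DHK} V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem{GWL} X.~Guo, X.~Wang, and X.~Liu.
AdaLinUCB: Opportunistic learning for contextual bandits.
In \emph{IJCAI}, 2019. arXiv:1902.07802.

\bibitem{HB} N.~Hamidi and M.~Bayati.
A general theory of the stochastic linear bandit and its applications.
arXiv:2002.05152, 2020.

\bibitem{KYJ} Y.~Kim, I.~Yang, and K.-S. Jun.
Improved regret analysis for variance-adaptive linear bandits and horizon-free
linear mixture MDPs. arXiv:2111.03289, 2021.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Li} L.~Li, W.~Chu, J.~Langford, and R.~E. Schapire.
A contextual-bandit approach to personalized news article recommendation.
In \emph{WWW}, 2010.

\bibitem{LB} Y.~Luo and M.~Bayati.
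Geometry-aware approaches for balancing performance and theoretical guarantees
in linear bandits. arXiv:2306.14872, 2023.

\bibitem{OL} M.-h. Oh and H.~Lee.
Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

\bibitem{RS} H.~Robbins and D.~Siegmund.
Boundary crossing probabilities for the Wiener process and sample sums.
\emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem{Ville} J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{WGL} H.~Wu, X.~Guo, and X.~Liu.
Adaptive exploration-exploitation tradeoff for opportunistic bandits.
In \emph{ICML}, 2018.

\end{thebibliography}

\appendix

\section{Preparatory Results}\label{se:prep}

Since $I_d\preceq A_{t-1}\preceq A_t\preceq(1+tc^2)I_d$, the width of a context
is at most $1$ and is nonincreasing in $t$. The rank-one update formula for
determinants gives
\begin{equation}\label{eq:det}
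\prod_{s\le t}\big(1+w_s(x_s)^2\big)=\det A_t\le(1+tc^2)^d .
\end{equation}
Let $n_t$ be the number of low slots up to $t$. The following standard lemma is
the only probabilistic step.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, for all $0\le t\le T$,
\[
\rho t\le2n_t+2\ell\qquad\text{and}\qquad
\|\theta_t-\theta_\star\|_{A_t}\le\beta_t .
\]
\end{lemma}
\begin{proof}
By Ville's inequality \cite{Ville}, a nonnegative supermartingale that starts at
$1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}=\delta/2$. We apply
this twice and take a union bound. First, $\exp(\rho t/2-n_t)$ is such a
supermartingale, because $1-\rho+\rho/e\le e^{-\rho/2}$. This gives the first
claim.

Next, let $Z_t=\sigma^{-1}\sum_{s\le t}\eta_sx_s$. By assumption~i,
$\exp\big(\langle u,Z_t\rangle-\frac12\sum_{s\le t}\langle u,x_s\rangle^2\big)$
is such a supermartingale for each $u\in\mathbb{R}^d$. So is its average over
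$u\sim\mathcal{N}(0,I_d)$, which equals
$(\det A_t)^{-1/2}\exp\big(\frac12\|Z_t\|_{A_t^{-1}}^2\big)$. If this stays at
most $e^\ell$, then $\|Z_t\|_{A_t^{-1}}^2\le h_t$ by \eqref{eq:det}. The second
claim follows from $\theta_t-\theta_\star=A_t^{-1}(\sigma Z_t-\theta_\star)$ and
$\|\theta_\star\|_{A_t^{-1}}\le S$.
\end{proof}

\section{Proof for Theorem~\ref{th:binary}}\label{se:proof}

We work on the event of Lemma~\ref{lem:event}, with $\alpha\ge\beta_T$. In any
slot $s$, the rule \eqref{eq:rule} gives
$\langle x_\star-x_s,\theta_{s-1}\rangle\le\gamma_s(w_s(x_s)-w_s(x_\star))$. By
Cauchy--Schwarz, $|\langle x,\theta_{s-1}-\theta_\star\rangle|\le\beta_sw_s(x)$
for every $x$. Therefore,
\begin{equation}\label{eq:key}
R_s\le(\beta+\gamma_s)\,w_s(x_s)+(\beta-\gamma_s)\,w_s(x_\star)
\qquad\text{for every }\beta\ge\beta_s .
\end{equation}
Call a slot $t\le T$ \emph{settled} if $w_t(x_\star)\le\Delta/(2\beta_t)$, and
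\emph{unsettled} otherwise.

\subsection{Regret for unsettled slots}

\begin{lemma}\label{lem:unsettled}
Every unsettled slot $t$ satisfies \eqref{eq:small}.
\end{lemma}
\begin{proof}
Put $v=\Delta/(2\beta_t)$, so that $1\ge w_s(x_\star)>v$ for all $s\le t$. We
claim that $w_s(x_s)\ge v$ in every low slot $s\le t$. This is clear if
$x_s=x_\star$. Otherwise $R_s\ge\Delta=2\beta_tv$, and \eqref{eq:key} with
$\beta=\beta_t\le\alpha=\gamma_s$ gives
\[
(\alpha+\beta_t)\,w_s(x_s)\ge2\beta_tv+(\alpha-\beta_t)v=(\alpha+\beta_t)\,v .
\]
Each low slot thus contributes a factor of at least $1+v^2\ge e^{v^2/2}$ to
\eqref{eq:det}. Hence $n_t\le2d\log(1+tc^2)/v^2$, and
\[
\rho t\le2n_t+2\ell\le4h_t/v^2=16\beta_t^2h_t/\Delta^2 .\qedhere
\]
\end{proof}

\subsection{Regret for settled slots}

\begin{lemma}\label{lem:settled}
The sum of $R_t$ over the settled slots is at most $4\alpha^2(N-1)/\Delta$.
\end{lemma}
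\begin{proof}
Suppose that a settled slot $t$ selects $x\ne x_\star$. If $\gamma_t\ge\beta_t$,
then \eqref{eq:key} with $\beta=\gamma_t$ gives $\Delta_x\le2\gamma_tw_t(x)$. If
$\gamma_t<\beta_t$, take $\beta=\beta_t$ and insert
$w_t(x_\star)\le\Delta_x/(2\beta_t)$; rearranging gives
$\Delta_x\le2\beta_tw_t(x)$. In both cases $\Delta_x\le2\alpha w_t(x)$.

If this is the $m$-th selection of $x$ overall, then
$A_{t-1}\succeq I_d+(m-1)xx^\top\succeq m\,xx^\top$, so $w_t(x)^2\le1/m$. It
follows that $m\le4\alpha^2/\Delta_x^2$. Each of the $N-1$ suboptimal contexts
therefore contributes at most $4\alpha^2/\Delta_x\le4\alpha^2/\Delta$.
\end{proof}

\subsection{Combining the results}

It remains to express \eqref{eq:small} in terms of $\Cs$. This is a comparison
of constants and does not involve the algorithm.

\begin{lemma}\label{lem:constants}
If $\kappa\ge\max\{1,\sigma,S\}$, then \eqref{eq:small} implies
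$t\le\beta_t^2\Cs$.
\end{lemma}
\begin{proof}
Write $C=\Cs$ and $B=B(C)$. Since $\Delta\le2\kappa c$, $c\le1$ and
$2\ell>\log4>1$, the definition of $B(\cdot)$ and \eqref{eq:C} give,
respectively,
\[
B(s)\ge\log(cs)+2\ell+2(d-1)\quad(s\ge1),
\qquad cs\ge4B(s)^2\quad(s\ge C).
\]
For $s=\lceil40/c\rceil$, the first inequality gives $B(s)>\log160>5$. As
$cs\le41$, the second one fails for this $s$, so $cC>40$. The first inequality
at $s=C$ now yields
\[
B\ge\log(cC)+2\ell>5,\qquad B\ge2d .
\]
By \eqref{eq:C}, $\rho\Delta^2C\ge16\kappa^2B^2$. So \eqref{eq:small} implies
\begin{equation}\label{eq:ratio}
t\le\beta_t^2C\,\frac{h_t}{\kappa^2B^2},
\end{equation}
and it suffices to show that $z=h_t/B$ is at most $B$. Since
$\beta_t\le2\kappa\sqrt{h_t}$, \eqref{eq:ratio} gives $t\le4z^2C$. Thus
$1+tc^2\le cC(1+4z^2)$, and
\[
z=\frac{h_t}{B}\le\frac dB\Big(\log(cC)+2\ell+\log(1+4z^2)\Big)
\le\frac{B+\log(1+4z^2)}{2}.
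\]
If $z>B$, then $z>5$, so $\log(1+4z^2)<z$ and the right side is less than $z$.
Hence $z\le B$.
\end{proof}

By Lemmas~\ref{lem:unsettled} and~\ref{lem:constants}, every unsettled slot has
$t\le\beta_t^2\Cs\le\alpha^2\Cs$. These slots therefore contribute at most
$\alpha^2\Cs\Delta_{\max}$ to $\Rnom(T)$. Adding the bound of
Lemma~\ref{lem:settled} and using $\Ract(T)\le(1-\epsilon_1)\Rnom(T)$ proves
Theorem~\ref{th:binary}. \qed

\section{Discussions on the Original Constants}\label{se:examples}

This appendix is not used in the proof. We give three examples, each violating
exactly one of $d\ge2$, $\sigma\ge1$ and $S\ge1$. In each, \eqref{eq:GWL} with
the values \eqref{eq:orig} fails with probability greater than $\delta$, for a
$\Cs$ satisfying \eqref{eq:C}. We take $c=1$ and $\epsilon_1=0$ throughout.

\subsection{Dimension one}

Let $d=\sigma=S=\theta_\star=1$ and $\mathcal{D}_t=\{0,1\}$, with independent
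standard Gaussian noise. Let $\rho=\epsilon_0=1/2$, $\delta=T^{-3}$ and
$T\to\infty$. Then $\alpha^2=(4+o(1))\log T$, and we may take
$\Cs=O((\log T)^2)$. The right side of \eqref{eq:GWL} is $O((\log T)^3)$.

Consider the event that the first three slots are low and each has
$1+\eta_t\in(-2\alpha/3-1,-2\alpha/3)$. Its probability is
$\exp(-(2/3+o(1))\alpha^2)=T^{-8/3+o(1)}>\delta$. After $j$ selections of the
context $1$ with total reward $b$, its index in a low slot is
$(b+\alpha\sqrt{j+1})/(j+1)$. On this event, the index is positive for $j=0,1,2$
and negative for $j=3$. From then on the algorithm selects $0$ and its state
never changes, so $\Ract(T)\ge(T-3)/2$.

\subsection{Small noise bound or small parameter bound}

Let $d=2$, $\epsilon_0=0$, $m=4^k$ and $\rho=k^{-2}$, with $k\to\infty$. Both
$x_\star$ and $\theta_\star$ will be positive multiples of the basis vector
$e_1$. The other contexts are $0$ and $u_j=2^{j-k}e_2$ for $1\le j\le k$, so
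$N=k+2$ and all gaps equal $\Delta$. The horizon ends with $k$ noiseless phases
of $k^2m$ slots each. Phase $j$ offers $\{x_\star,0,u_j\}$, and ties are broken
in favor of $0$. By Chebyshev's inequality, with probability at least $1-k/m$,
no phase has more than $2m$ low slots.

Suppose that this happens. Suppose also that, when the phases begin, no $u_j$ has
been selected, and $x_\star$ has estimated reward at most $0$ and squared width
at most $1/(4m)$. By induction, the low slots of phase $j$ select $u_j$ and the
other slots select $0$. Indeed, the design matrix stays diagonal, with second
entry at most $1+2\sum_{i=1}^j4^i<3\cdot4^j$, so $u_j$ has estimated reward $0$
and squared width above $1/(3m)$. Consequently,
\begin{equation}\label{eq:lower}
\Ract(T)\ge(k^3-2k)\,m\Delta .
\end{equation}

In both cases below, $\delta$ is fixed, $\Delta=\Theta(2^{-k})$ and
$\kappa=\sigma S\le k^{-2}$ for large $k$. For $t=9qk^2/\Delta^2$ with $q\ge1$,
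we then have $|B(t)|=O(k+\log q)$, so the left side of \eqref{eq:C} is
$(9-o(1))q/\Delta^2$, uniformly in $q$. We may thus take
$\Cs=\lceil9k^2/\Delta^2\rceil$, and the right side of \eqref{eq:GWL} is at most
$10k^2\alpha^2/\Delta$ for large $k$.

\paragraph{Small $\sigma$.}
Let $S=1$, $\sigma=k^{-2}$, $\delta=1/2$, $\theta_\star=e_1$, and
$x_\star=\Delta e_1$ with $\Delta=1/(2\sqrt m)$. Start the phases at once. Then
$\alpha\to1$, so the claimed bound is $O(k^2/\Delta)$. With probability tending
to $1$, however, \eqref{eq:lower} gives regret at least $(k^3-2k)/(4\Delta)$.

\paragraph{Small $S$.}
Let $\sigma=1$, $S=\Delta=6/\sqrt m$, $\theta_\star=Se_1$ and $x_\star=e_1$.
Precede the phases by $4m$ slots that offer only $x_\star$, with independent
standard Gaussian noise. The rewards in these slots have a negative sum with
probability $p=\mathbb{P}\{\mathcal{N}(0,1)<-12\}$. Take $\delta=p/2$. For large
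$k$ we have $\alpha^2=(2\log4+o(1))k<3k$, so the claimed bound is at most
$30k^3/\Delta$. With probability at least $p-k/m>\delta$, however,
\eqref{eq:lower} gives regret at least $36(k^3-2k)/\Delta$.

\end{document}
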